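\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}

\title{A martingale Nash embedding theorem:\\ controlling the induced metric by vertical noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

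\begin{document}
\maketitle

\begin{abstract}
Let $u_0$ be a smooth free embedding of a closed $n$-manifold into $\R^q$, $q\geq n(2n+11)$. Let $g_t$, $0\leq t\leq T$, be any smooth path of metrics which starts at the induced metric and has $\dot g_t>0$. We construct a continuous martingale $du_t=v_t\,dB_t$ of smooth embeddings, uniformly close to $u_0$, whose induced metric is almost surely equal to $g_t$ at all times. Here $B$ is a single real Brownian motion on a suitable filtered probability space. In particular, noise without drift can relax a strictly short free embedding into such an $\R^q$ to a smooth isometric one. This is the analogue for embeddings of Huang's control system on $GL(n)/O(n)$, in which only some increasing paths can be followed.

With one Brownian motion the statement fails for $q<n(n+1)$. With finitely many, and up to a positive stopping time, we solve the problem for every free map with $q>n(n+3)/2$ by a well-posed It\^o equation. For closed positively curved hypersurfaces the problem reduces to one for matrices.
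\end{abstract}

\tableofcontents

\section{Motivation and overview}

Our conventions are collected in Section \ref{notations}.

The question behind this paper is whether a submanifold can be stretched to a prescribed metric by noise alone. Let $M$ be a closed $n$-manifold, and consider the map
\begin{equation}
\begin{array}{cccc}
\pi: & C^\infty(M,\R^q) & \to & C^\infty(S^2T^*M)\\
& u & \mapsto & du\cdot du.
\end{array}
\end{equation}
Its fibre over a metric $g$ consists of the isometric immersions of $(M,g)$. We look for a random motion $u_t$ with no drift, whose image $\pi(u_t)$ is not random and follows a path chosen in advance.

\subsection{Vertical noise for matrices and for embeddings}

Huang \cite{Hua22} studies the matrix version of $\pi$, the map $A\mapsto P=AA^*$ on $GL(n)$. The It\^o projection of Brownian motion onto the fibres has no drift, yet its image moves deterministically, with a velocity given by the mean curvature of the fibre. Varying the background metric varies the covariance of the noise, and this gives a control system on positive definite matrices. Huang shows that $P_t$ always increases, and that its velocity is confined to a cone smaller than the positive cone. As a result, the relaxation $\dot P=P_\infty-P$ cannot be realised for an arbitrary target \cite[\S4.3]{Hua22}.

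The corresponding notion for embeddings is the following.

\begin{definition}
Let $(g_t)_{0\leq t\leq T}$ be a smooth path of Riemannian metrics on $M$. A \emph{vertical martingale over} $(g_t)$ is an adapted process $u_t$ with continuous paths in $C^\infty(M,\R^q)$ and deterministic $u_0$, such that $u_t(x)$ is a martingale for each $x\in M$ and, almost surely,
\[
\pi(u_t)=g_t\quad\text{for all }t.
\]
It is \emph{driven by $d$ Brownian motions} if $du_t=\sum_{a=1}^d v^a_t\,dB^a_t$ at each point of $M$. Here the $B^a$ are independent Brownian motions of the filtration, and the $v^a$ are predictable processes in $C^\infty(M,\R^q)$ whose paths are bounded in every $C^k$.
\end{definition}

By It\^o's formula, the controls $v^a$ must satisfy
\begin{equation}\label{vertical}
Q(u_t,v^a_t)=0\quad(a=1,\dots,d),\qquad \sum_a\pi(v^a_t)=\dot g_t,
\end{equation}
where $Q$ is the symmetric bilinear form with $Q(u,u)=\pi(u)$. The first equation says that the noise is vertical, that is, it consists of infinitesimal bendings of $u_t$. The second says that all of the stretching comes from the It\^o correction. Thus at each instant the noise must itself solve an isometric embedding problem, under a constraint that depends on the solution.

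The idea of constructing isometric embeddings by a stochastic flow is due to Menon \cite{Men21,MenA}. His notes \cite{MenB} describe the underlying principle, a stochastic flow for a gauge together with a deterministic evolution for an observable. The principle has been carried out for group orbits in finite dimensions \cite{Hua22,HIM22}; see also \cite{MSV26}. For manifolds, Inauen and Menon \cite{IM23} characterise isometric embeddings through Brownian motion on $M$, and Dasgupta and Datta \cite{DD16} study the fluctuations of a randomised Nash twist. We know of no earlier existence theorem for vertical martingales of embeddings over general paths of metrics.

On the deterministic side, Nash's theorem \cite{Nas56} was refined by Gromov \cite{Gro86} and G\"unther \cite{Gun91}. In G\"unther's form, a strictly short free embedding is a uniform limit of smooth isometric ones if $q\geq n(n+3)/2+5$. Recall that a map is \emph{free} if its $n(n+3)/2$ first and second partial derivatives are linearly independent at every point. A generic map is a free embedding once $q\geq n(n+5)/2$.

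\subsection{A control system on the space of metrics}

Our main result says that, in high codimension, every strictly increasing path can be followed.

\begin{theorem}\label{main}
Let $q\geq n(2n+11)$ and let $u_0:M\to\R^q$ be a smooth free embedding. Let $(g_t)_{0\leq t\leq T}$ be a smooth path of metrics with $g_0=\pi(u_0)$ and $\dot g_t>0$ for all $t$, and let $\varepsilon>0$. Then on some filtered probability space there is a vertical martingale $u_t$ over $(g_t)$ which starts at $u_0$ and is driven by one Brownian motion. Almost surely, every $u_t$ is a free embedding with $\sup_M|u_t-u_0|\leq\varepsilon$.
\end{theorem}

The condition $\dot g_t\geq0$ is necessary (Lemma \ref{ito}). So the set of metrics reachable from $u_0$ contains $\{g>g_0\}$ and is contained in its closure $\{g\geq g_0\}$. In particular, the relaxation that fails for square matrices is available here.

\begin{corollary}\label{cor}
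In 1 and 2, let $q$ and $u_0$ be as in Theorem \ref{main}.
\begin{enumerate}
\item For every smooth metric $g>\pi(u_0)$ there is a vertical martingale of embeddings $(u_t)_{t\geq0}$ with
\[
\frac{d}{dt}\pi(u_t)=g-\pi(u_t).
\]
It converges almost surely in $C^\infty$ to an isometric embedding $u_\infty$ of $(M,g)$, and $\mathbb{E}u_\infty=u_0$.
\item Let $(g_t)_{0\leq t\leq T}$ be any smooth path of metrics starting at $\pi(u_0)$. For every sufficiently large constant $\kappa$ there is a process of smooth embeddings with $du_t=-\kappa u_t\,dt+v_t\,dB_t$ and $\pi(u_t)=g_t$.
\item Let $u_0$ be any smooth embedding into any $\R^{q_0}$, not necessarily free. Then the conclusion of Theorem \ref{main} holds in $\R^{q_0}\times\R^{n(2n+11)}$, with $u_t$ free for $t>0$.
\end{enumerate}
\end{corollary}

For short times and with more Brownian motions, one dimension beyond what freeness requires is enough. The control can then be given in feedback form.

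\begin{theorem}\label{local}
Let $q>n(n+3)/2$ and let $u_0:M\to\R^q$ be smooth and free. Let $(g_t)$ be a smooth path of metrics with $g_0=\pi(u_0)$ and $\dot g_0>0$, and fix an integer $m>n/2+2$. There are $d\leq n(n+8)$, a neighbourhood $\mathcal U$ of $(0,u_0)$ in $[0,T]\times W^{m,2}(M,\R^q)$, and smooth maps $V^a:\mathcal U\to W^{m,2}(M,\R^q)$ such that
\begin{equation}\label{feedback}
du_t=\sum_{a=1}^dV^a(t,u_t)\,dB^a_t
\end{equation}
has a unique strong solution from $u_0$ up to the exit time $\tau>0$ from $\mathcal U$. On $[0,\tau)$ this solution is continuous in $C^\infty$ and satisfies $\pi(u_t)=g_t$.
\end{theorem}

The dimension in Theorem \ref{local} is optimal to leading order, because a generic metric has no smooth isometric immersion when $q<n(n+1)/2$ \cite{GR70}. Part 1 of the next result shows that the dimension in Theorem \ref{main} is optimal up to a factor $2+o(1)$. Both parts give obstructions that the deterministic embedding problem does not have.

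\begin{proposition}\label{obstruction}\leavevmode
\begin{enumerate}
\item Let $u_0:M\to\R^q$ be free and let $q<(1+\frac1d)\frac{n(n+1)}2$. For an open dense set of metrics $h$, no vertical martingale from $u_0$ over $\pi(u_0)+th$ is driven by $d$ Brownian motions, even up to a positive stopping time.
\item Let $n\geq2$ and $q=n+1$, and suppose that $g_T$ has positive sectional curvature. Then every vertical martingale over $(g_t)$ has the form $u_t=A_tu_0+b_t$, where $A_t$ is a continuous martingale in $GL(n+1)$ and $A_t^*A_t$ is deterministic.
\end{enumerate}
\end{proposition}

The proof of Theorem \ref{main} starts from the planar martingale $\zeta_t\in\C$ with $|\zeta_t|^2=t$. We look for a solution $u+\zeta_ty_t$, where $y_t$ is a section of a complex bundle orthogonal to the first and second derivatives of $u$. In this rotating frame, the two real equations \eqref{vertical} merge into one complex equation, and the singularity at $t=0$ disappears. We solve the complex equation with G\"unther's method \cite{Gun89}. Taking $y$ of high frequency makes the time of existence independent of $u$. We can therefore restart the construction from the embedding we have reached, however curved it is, and arrive at time $T$ in finitely many steps.

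\begin{remark}
Our controls are covariances of finite rank, whereas those of \cite{Hua22} come from metrics on the total space. We do not analyse the particular covariances proposed by Menon. The process in Theorem \ref{main} uses independent uniform angles in addition to $B$, and we claim neither uniqueness nor the Markov property for it.
\end{remark}

\subsection{Notations and abbreviations}\label{notations}

\begin{itemize}
\item $M$ is smooth, closed and connected, of dimension $n\geq1$. We fix a background metric $\gamma$ with Levi-Civita connection $\nabla$.
\item We put $s_n=n(n+1)/2$, $p=s_n+n$ and $K=s_n+3n$.
\item $\osc_xu$ is the span of the first and second derivatives of $u$ at $x$. It has dimension $p$ when $u$ is free.
\item The Hermitian product $\langle\cdot,\cdot\rangle$ on $\C^r$ is conjugate-linear in the first slot. For $a,b:M\to\C^r$ and tangent vectors $Y,Z$,
\[
H(a,b)(Y,Z)=\tfrac12\big(\langle da(Y),db(Z)\rangle+\langle da(Z),db(Y)\rangle\big).
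\]
Thus $H(b,a)=\overline{H(a,b)}$ and $H(a,a)=\pi(a)$. The same formula with the Euclidean product gives $Q$, so $Q=\re H$ for maps into $\C^r$.
\item For a $1$-form $\alpha$, we write $\alpha^2=\alpha\otimes\alpha$, and $D\alpha$ is the symmetric part of $\nabla\alpha$. Inequalities between symmetric tensors are pointwise inequalities of quadratic forms.
\item \emph{BM} means Brownian motion. All stochastic differentials are It\^o differentials, and filtrations are augmented in the usual way.
\end{itemize}

\section{Preliminaries}

The material of this section is essentially known. We include proofs because we need specific dimension counts and uniform constants.

\subsection{The identities of Nash and G\"unther}

For $\lambda\geq1$ let $\gamma_\lambda=\lambda^2\gamma$. These metrics share the connection $\nabla$ and have uniformly bounded geometry. Throughout, $\|\cdot\|$ is the $C^{2,1/2}$ norm of a map or tensor \emph{with respect to $\gamma_\lambda$}. H\"older seminorms are taken by parallel transport over $\gamma_\lambda$-distances below a fixed small constant. For a smooth covariant $j$-tensor $S$ and a smooth real function $\psi$, we have
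\begin{equation}\label{scaling}
\|S\|\leq C\lambda^{-j}\|S\|_{C^3(\gamma)},\qquad \|e^{i\lambda\psi}\|\leq C(\psi),
\end{equation}
with constants independent of $\lambda$. Let $\cX$ be the closure of $C^\infty(M,\C^r)$ under $\|\cdot\|$. It is a separable Banach space, and smoothness of maps on $\cX$ is meant over $\R$.

Let $\cE=(T^*M\oplus S^2T^*M)\otimes\C$, and put $\cD(\alpha,f)=D\alpha+f$ for a section $(\alpha,f)$ of $\cE$. A map $a:M\to\C^r$ defines a bundle map
\[
\cA_a:M\times\C^r\to\cE,\qquad \cA_ab=\big(\langle da,b\rangle,\,-\langle\nabla da,b\rangle\big).
\]
The Leibniz rule gives Nash's identity
\begin{equation}\label{nash}
H(a,b)=\cD\cA_ab.
\end{equation}

\begin{lemma}[cf. \cite{Gun89,Pet26}]\label{gunther}
For each $\lambda\geq1$ there is a sesquilinear map $\cG$, taking pairs of smooth maps $M\to\C^r$ to smooth sections of $\cE$, such that
\[
H(a,b)=\cD\cG(a,b),\qquad \|\cG(a,b)\|\leq C\|a\|\,\|b\|,
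\]
with $C$ independent of $\lambda$. The map $\cG$ is also bounded from $W^{m,2}\times W^{m,2}$ to $W^{m,2}$ when $m>n/2+2$.
\end{lemma}

\begin{proof}
Let $\Delta$ be the trace of $\nabla^2$ for $\gamma_\lambda$. Expanding $\Delta H(a,b)$ and commuting derivatives gives
\[
(1-\Delta)H(a,b)=D\nu+\ell,\qquad \nu=-\langle\Delta a,db\rangle-\langle da,\Delta b\rangle.
\]
Here $\ell$ is a pointwise sesquilinear expression in $(da,\nabla da)$ and $(db,\nabla db)$, with coefficients formed from the metric and its curvature. The commutator $[\Delta,D]$ has order one, and its coefficients are formed from the curvature and its first derivative. Put
\begin{equation}\label{NL}
N=(1-\Delta)^{-1}\nu,\qquad L=(1-\Delta)^{-1}\big(\ell+[\Delta,D]N\big),\qquad \cG=(N,L).
\end{equation}
Then $(1-\Delta)(H-DN-L)=0$, so $H=\cD\cG$.

The maximum principle for the squared length of a tensor shows that $(1-\Delta)^{-1}$ has norm at most $1$ on $C^0$. Interior Schauder estimates on $\gamma_\lambda$-balls of fixed radius then bound it from $C^{0,1/2}$ to $C^{2,1/2}$, uniformly in $\lambda$. This proves the first estimate. The second holds because $W^{m-2,2}$ is an algebra.
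\end{proof}

We extend $\cG$ to $\cX\times\cX$ by continuity. Replacing the Hermitian product by the Euclidean one gives operators $\cA^\R$ and $\cG^\R$, with the same identities for $Q$. In particular,
\begin{equation}\label{perp}
b(x)\perp\osc_xu\ \text{ for all }x\quad\Longrightarrow\quad Q(u,b)=0.
\end{equation}

\subsection{General position}

\begin{lemma}[cf. \cite{Nas56}]\label{decomposition}
Let $h_s$ be a smooth family of metrics, and fix a parameter $s_0$. There are smooth functions $\psi_1,\dots,\psi_K$ on $M$, and positive smooth functions $\rho_a(s,x)$ for $s$ near $s_0$, such that
\[
h_s=\sum_{a=1}^K\rho_a^2\,d\psi_a^2
\]
and the pairs $(d\psi_a,d\psi_a^2)$ span $T^*M\oplus S^2T^*M$ at every point.
\end{lemma}

\begin{proof}
Let $\mathcal P$ be a $k$-dimensional $GL(n)$-invariant space of polynomials on $\R^n$. Consider the $j$-tuples of points of $\R^n$ on which some nonzero element of $\mathcal P$ vanishes. They form a closed semialgebraic set of dimension at most $k-1+j(n-1)$, hence of codimension at least $j-k+1$. If $j\geq k+n$, jet transversality shows that the differentials of $j$ generic functions avoid this set at every point of $M$.

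Apply this to the quadratic forms, and to the polynomials of degree at most two without constant term. For $j$ generic functions, the squares $d\psi_a^2$ span when $j\geq s_n+n$, and the pairs $(d\psi_a,d\psi_a^2)$ span when $j\geq s_n+2n$.

Choose $s_n+n$ functions whose squared differentials span, and scale them so that $h'=h_{s_0}-\sum d\psi_a^2>0$. Since $M$ immerses in $\R^{2n}$, the Nash--Kuiper theorem \cite{Nas54,Kui55} gives a $C^1$ isometric immersion of $(M,h')$ into $\R^{2n}$. Smoothing it gives $2n$ further functions whose squared differentials have sum as $C^0$-close to $h'$ as we like. Perturb all $K$ functions slightly, so that the pairs span.

Now $h_s-\sum_{a\leq K}d\psi_a^2$ is as small in $C^0$ as we like for $s$ near $s_0$. Write it as $\sum_{a\leq s_n+n}c_a\,d\psi_a^2$, using at each point the coefficient vector of least norm. The $c_a$ are smooth, and we may assume $|c_a|<1/2$. Put $\rho_a=\sqrt{1+c_a}$ for $a\leq s_n+n$, and $\rho_a=1$ otherwise.
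\end{proof}

A \emph{frame} is a $K$-tuple of smooth maps $e_a:M\to\C^r$ which is orthonormal for the Hermitian product at every point. We write $F\subset M\times\C^r$ for its complex span. A complex vector bundle of rank greater than $n/2$ has a nowhere vanishing section. Hence every complex subbundle of $M\times\C^r$ of rank at least $K+\lfloor n/2\rfloor$ contains a frame.

\begin{lemma}\label{room}
Let $r=p+K+\lfloor n/2\rfloor$, so that $2r\leq n(2n+11)$. Let $u:M\to\R^q$ be free, with $q\geq2r$. Then there are an orthogonal splitting $\R^q=\C^r\oplus\R^{q-2r}$ and a frame such that $F_x\perp\osc_xu$ for all $x$. On a $C^\infty$-neighbourhood of $u$, the splitting can be kept fixed and the frame can be chosen to depend continuously on the map.
\end{lemma}

\begin{proof}
Fix a splitting. Call a real $p$-plane in $\R^q$ \emph{bad} if its projection to $\C^r$ has complex span of dimension less than $p$. Complex $r\times p$ matrices of rank less than $p$ have real codimension $2(r-p+1)>n$. So the bad planes form a finite union of submanifolds of the Grassmannian, each of codimension greater than $n$.

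The map $(O,x)\mapsto O(\osc_xu)$ from $O(q)\times M$ to the Grassmannian is a submersion. Hence for almost every $O$, none of the planes $O(\osc_xu)$ is bad. Rotate the splitting accordingly. The complex span of the projection of $\osc u$ is then a subbundle of $M\times\C^r$ of rank $p$. Its orthogonal complement has rank $K+\lfloor n/2\rfloor$ and so contains a frame. For a nearby map, project this frame to the new complement and apply the Gram--Schmidt process.
\end{proof}

\subsection{Vertical Brownian motion on circles}\label{circle}

We need the planar case of the example of concentric spheres in \cite[\S3.1]{Hua22}, started at the origin. This process is due to Larsson and Ruf \cite{LR21}, and Cox and Robinson \cite{CR22} show that it is not adapted to its driving BM.

Let $B$ be a BM and let $\Theta$ be an independent uniform angle. Put $\zeta_0=0$ and
\[
\zeta_t=\sqrt t\,\exp\Big(i\Theta+i\int_1^ts^{-1/2}dB_s\Big)\quad(t>0),\qquad \beta_t=\int_0^t\sqrt s\,dB_s.
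\]
For each $t>0$ the argument of $\zeta_t$ is uniform and independent of the whole path $B$. Together with $B|_{[0,t]}$, it determines $\zeta|_{[0,t]}$. So $B$ is a BM in the filtration generated by $(B,\zeta)$. It\^o's formula on $[t_0,t]$, followed by $t_0\to0$, gives
\begin{equation}\label{zeta}
d\zeta=i\,t^{-1/2}\zeta\,dB,\qquad |\zeta|^2=t,\qquad d\zeta\,d\beta=i\zeta\,dt,\qquad d\beta\,d\beta=t\,dt.
\end{equation}

\section{Vertical martingales of embeddings}

We first look at what the definition forces, and prove Proposition \ref{obstruction}.

\subsection{It\^o's formula for the induced metric}

\begin{lemma}\label{ito}
If there is a vertical martingale over $(g_t)$, then $\dot g_t\geq0$. If it is driven by $d$ BMs, then almost surely \eqref{vertical} holds for almost every $t$.
\end{lemma}

\begin{proof}
The maps $u_t$ are uniformly Lipschitz, since their metrics are $g_t$. By dominated convergence of difference quotients, $du_t(Y)$ is a martingale for each tangent vector $Y$. Hence $g_t(Y,Y)=\mathbb E|du_t(Y)|^2$ is nondecreasing.

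In the driven case the stochastic integrals exist in every Sobolev space, and It\^o's formula gives
\begin{equation}\label{itopi}
d\pi(u_t)=2\sum_aQ(u_t,v^a_t)\,dB^a_t+\sum_a\pi(v^a_t)\,dt.
\end{equation}
Compare this with $\dot g_t\,dt$.
\end{proof}

\begin{example}\label{product}
Let $\pi(w)=h$ for some $w:M\to\C^r$. Then $(u_0,\zeta_tw)$ is a vertical martingale over the straight line $g_0+th$. This uses new coordinates, and a polygonal path would use new ones for each of its edges. To prove Theorem \ref{main} we must let $w$ evolve, and we must reuse the same $\R^q$.
\end{example}

\subsection{Too few Brownian motions}

\begin{proof}[Proof of Proposition \ref{obstruction} (1)]
Suppose that such a process exists. Choose a sample path and times $t_j\to0$ at which \eqref{vertical} holds. By the Arzel\`a--Ascoli theorem, a subsequence gives smooth maps $v^a$ with $Q(u_0,v^a)=0$ and $\sum_a\pi(v^a)=h$.

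Put $\alpha^a=du_0\cdot v^a$. Nash's identity gives $\nabla du_0\cdot v^a=D\alpha^a$. Since $u_0$ is free, $v^a$ is a fixed linear first order expression in $\alpha^a$ and in the component of $v^a$ orthogonal to $\osc u_0$. Near a point $x_0$, these are $n+(q-p)=q-s_n$ functions for each $a$.

So the $k$-jet of $h$ at $x_0$ lies in the image of a fixed polynomial map, defined on the $(k+2)$-jets of $d(q-s_n)$ functions. By hypothesis $d(q-s_n)<s_n$, and hence for large $k$
\[
d(q-s_n)\binom{n+k+2}{n}<s_n\binom{n+k}{n}.
\]
The image then lies in a proper algebraic subset of the space of $k$-jets. The metrics whose jets avoid this subset form an open dense set.
\end{proof}

\subsection{A rigid example: convex hypersurfaces}

\begin{proof}[Proof of Proposition \ref{obstruction} (2)]
A smooth isometric immersion of a closed positively curved $n$-manifold into $\R^{n+1}$ is a convex embedding, and it is unique up to isometries of $\R^{n+1}$. These are the theorems of Hadamard, of Cohn-Vossen for $n=2$, and of Beez and Killing for $n\geq3$; see \cite{Spi79}. Thus $u_T=O\bar u+c$ for a fixed embedding $\bar u$, with random $O\in O(n+1)$ and integrable $c$.

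Taking conditional expectations gives $u_t=O_t\bar u+c_t$. The martingale $O_t$ is continuous, because it is determined by the values of $u_t$ at $n+2$ points. Every $\xi\in\R^{n+1}$ equals $d\bar u(Y)$ for some tangent vector $Y$, and then $|O_t\xi|^2=g_t(Y,Y)$. So $O_t$ is invertible and $O_t^*O_t$ is deterministic. Put $A_t=O_tO_0^{-1}$.
\end{proof}

For instance, from the round sphere in $\R^3$ one can reach no positively curved metric other than that of an ellipsoid. This is so although every positively curved metric on $S^2$ embeds in $\R^3$.

\section{A control system using vertical noise on embeddings}

Fix a smooth path $(g_t)_{0\leq t\leq T}$ with $\dot g_t>0$, and extend it smoothly, as a path of tensors, to all real $t$. In Sections \ref{construction} and \ref{existence} we fix a starting time $s\in[0,T]$ and an arbitrary frame $e=(e_a)$ in some $\C^r$, with span $F$.

We call a constant \emph{uniform} if it depends only on $M$, $\gamma$, $r$ and the path. In particular it does not depend on $s$, $e$ or $\lambda$. The phrase ``for large $\lambda$'' means that $\lambda$ exceeds a threshold which depends only on these same data and on a bound for $\|e\|_{C^5(\gamma)}$.

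\subsection{Construction}\label{construction}

Define
\begin{equation}
k_t=\int_0^1\dot g_{s+\theta t}\,d\theta,\qquad\text{so that}\qquad g_{s+t}=g_s+tk_t,\quad k_0=\dot g_s.
\end{equation}
We want sections $y_t$ of $F$ such that $H(y_t,y_t)=\lambda^2k_t$ and $\zeta_ty_t$ is a martingale. The first approximation is a Nash twist.

\begin{lemma}\label{twist}
There is a uniform constant $C$ with the following property. For large $\lambda$ there are a smooth section $w$ of $F$ and a smooth complex-linear bundle map $R:\cE\to F$ such that
\[
\cA_wR=I,\qquad \|w\|+\|R\|\leq C,\qquad \|H(w,w)-\lambda^2k_0\|\leq C_e/\lambda.
\]
The constant $C_e$ may also depend on a bound for $\|e\|_{C^5(\gamma)}$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{decomposition} to $h_s=\dot g_s$, and cover $[0,T]$ by finitely many compact intervals on which its conclusion holds. The resulting functions $\psi_a,\rho_a$ have uniform bounds in each $C^k(\gamma)$. There are also uniform lower bounds for $\rho_a$ and for the spanning property. Put
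\[
f_a=e^{i\lambda\psi_a}e_a,\qquad \xi_a=\lambda\,d\psi_a,\qquad w=\sum_a\rho_af_a.
\]
Since $|e_a|=1$, we have $\|e_a\|\leq1+C_e/\lambda$. By \eqref{scaling}, the norms of $f_a$, $\xi_a$ and $w$ are therefore uniformly bounded for large $\lambda$.

A derivative falling on $\rho_a$, $e_a$ or $\xi_a$ gains a factor $\lambda^{-1}$. Hence, up to errors of norm at most $C_e/\lambda$,
\[
dw\approx\sum_ai\rho_a\xi_af_a,\qquad \nabla dw\approx-\sum_a\rho_a\xi_a^2f_a.
\]
The $f_a$ are orthonormal, so in the same sense
\[
H(w,w)\approx\sum_a\rho_a^2\xi_a^2=\lambda^2k_0,\qquad \cA_wf_a\approx\rho_a(-i\xi_a,\xi_a^2).
\]
The map $(\alpha,f)\mapsto(-i\lambda\alpha,\lambda^2f)$ is an isometry from $(\cE,\gamma)$ to $(\cE,\gamma_\lambda)$. So the vectors $\rho_a(-i\xi_a,\xi_a^2)$ span $\cE$ with a uniform lower bound. For large $\lambda$, the restriction $\cA=\cA_w|_F$ thus has uniformly bounded norm $\|\cA\|$, and $\cA\cA^*$ is uniformly positive at every point. Take $R=\cA^*(\cA\cA^*)^{-1}$.
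\end{proof}

Define
\[
Pf=\tfrac12R(0,f),\qquad \Gamma(a,b)=\tfrac12R\,\cG(a,b).
\]
Both take values in sections of $F$. By \eqref{nash} and Lemma \ref{gunther},
\begin{equation}\label{inverse}
2H(w,Pf)=f,\qquad 2H(w,\Gamma(a,b))=H(a,b).
\end{equation}
Enlarge the uniform constant $C\geq1$ so that it bounds the norms of $P$ and $\Gamma$, and also $\|P(\lambda^2\partial_t^jk_t)\|$ for $1\leq j\leq4$ and $|t|\leq1$. This is possible by \eqref{scaling}.

\begin{lemma}\label{fixed}
There is a uniform $\delta_1\in(0,1)$ such that the following hold for large $\lambda$.
\begin{enumerate}
\item If $\|z\|<\delta_1$, then $\cA_{w+z}$ maps $F$ onto $\cE$.
\item There is a section $z_0\in\cX$ of $F$ with $\|z_0\|\leq\delta_1/4$ and $H(w+z_0,w+z_0)=\lambda^2k_0$.
\item There is a smooth map $\chi(t,z)\in\cX$, defined for $|t|<\delta_1$ and $\|z\|<\delta_1$, whose values are sections of $F$ satisfying
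\begin{equation}\label{complex}
2H(w+z,\chi)+tH(\chi,\chi)=\lambda^2\dot k_t.
\end{equation}
The map $\chi$ and its derivatives up to order three are uniformly bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\cA_{w+z}R=I+\cA_zR$, and the last term is pointwise at most a uniform multiple of $\|z\|$. So 1 holds for a uniform $\delta_1$, which we take to be at most $1/(16C^2)$.

For 2 and 3 we solve
\begin{align}
z_0&=P\big(\lambda^2k_0-H(w,w)\big)-\Gamma(z_0,z_0),\label{fp0}\\
\chi&=P(\lambda^2\dot k_t)-2\Gamma(z,\chi)-t\,\Gamma(\chi,\chi).\label{fp1}
\end{align}
For large $\lambda$, the first term on the right of \eqref{fp0} has norm at most $\delta_1/8$. The right side then maps the ball of radius $\delta_1/2$ into the ball of radius $\delta_1/4$, with Lipschitz constant at most $1/2$. Let $z_0$ be its fixed point. By \eqref{inverse},
\[
2H(w,z_0)=\lambda^2k_0-H(w,w)-H(z_0,z_0),
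\]
and taking real parts proves 2.

The right side of \eqref{fp1} maps the ball of radius $3C$ into the ball of radius $2C$. Its Lipschitz constant there is at most $2C\delta_1+6C^2\delta_1\leq1/2$. By \eqref{inverse}, the fixed point satisfies \eqref{complex}, and by the implicit function theorem it is smooth in $(t,z)$. The linearisation of \eqref{fp1} in $\chi$ has an inverse of norm at most $2$, so differentiating \eqref{fp1} gives the uniform bounds.
\end{proof}

Equation \eqref{complex} is an equation between complex tensors. Its imaginary part says that $H(w+z,\chi)$ is real, and this will make the noise vertical. Its real part will prescribe the velocity of the metric. We let $z$ evolve by
\begin{equation}\label{sde}
dz_t=\chi(t,z_t)\,(dt+i\,d\beta_t),
\end{equation}
starting from $z_0$, with $\beta$ as in Section \ref{circle}.

\subsection{Existence}\label{existence}

The noise in \eqref{sde} is one-dimensional, so the method of Doss and Sussmann \cite{Dos77,Sus78} reduces it to ordinary differential equations. This allows us to stay in the H\"older space $\cX$, where the constants do not depend on $\lambda$.

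\begin{lemma}\label{solve}
There is a uniform $\delta\in(0,\delta_1)$ with the following property. Let
\begin{equation}\label{sigma}
\sigma=\delta\wedge\inf\{t:|\beta_t|=\delta\}.
\end{equation}
For large $\lambda$ there is a continuous adapted process $(z_t)_{0\leq t\leq\sigma}$ in $\cX$ which satisfies \eqref{sde} after applying any continuous linear functional. Each $z_t$ is a section of $F$ with $\|z_t\|<\delta_1$.
\end{lemma}

\begin{proof}
Define $\Phi(t,b,z)$ by
\[
\partial_b\Phi=i\chi(t,\Phi),\qquad \Phi(t,0,z)=z,
\]
for $|t|<\delta_1$ and $\|z\|<\delta_1/2$. By Lemma \ref{fixed} (3), there is a uniform $\delta_2>0$ such that $\Phi$ exists for $|b|<\delta_2$ and satisfies $\|\Phi\|\leq3\delta_1/4$ and $\|\partial_z\Phi-I\|\leq1/2$. Its derivatives up to order three are uniformly bounded. Therefore
\[
G(t,b,z)=(\partial_z\Phi)^{-1}\Big[\chi(t,\Phi)-\partial_t\Phi-\frac t2\,\partial_b^2\Phi\Big]
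\]
is bounded by a uniform constant $C'$ and is Lipschitz in $z$.

Take $\delta<\min\{\delta_1,\delta_2,\delta_1/(4C')\}$. For each path of $\beta$, the equation
\[
\frac{d\tilde z_t}{dt}=G(t,\beta_t,\tilde z_t),\qquad \tilde z_0=z_0,
\]
has a unique solution on $[0,\sigma]$, and $\|\tilde z_t\|<\delta_1/2$. Picard iteration shows that $\tilde z$ is adapted. Both differential equations can be solved in the closed subspace of sections of $F$, so $z_t=\Phi(t,\beta_t,\tilde z_t)$ is such a section.

After applying a linear functional, $\Phi$ becomes a real function with bounded derivatives up to order three. Since $\tilde z$ is $C^1$ in time, the usual proof of It\^o's formula by Taylor expansion applies. It gives
\[
dz=\Big(\partial_t\Phi+\frac t2\,\partial_b^2\Phi+\partial_z\Phi\,G\Big)dt+\partial_b\Phi\,d\beta=\chi\,dt+i\chi\,d\beta.\qedhere
\]
\end{proof}

Write $y_t=w+z_t$ and $\chi_t=\chi(t,z_t)$. Their smoothness follows from the naturality of the construction under diffeomorphisms, an idea that goes back to Ebin and Marsden \cite{EM70}.

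\begin{lemma}\label{smooth}
The paths $t\mapsto y_t$ and $t\mapsto\chi_t$ are continuous from $[0,\sigma]$ to $C^\infty(M,\C^r)$.
\end{lemma}

\begin{proof}
Let $Y_1,\dots,Y_J$ be vector fields spanning every tangent space. For $c\in\R^J$, let $\varphi_c$ be the time-one flow of $\sum c_jY_j$.

The inputs of \eqref{fp0} and \eqref{fp1} are the operator $\Gamma$ and the smooth maps $P(\lambda^2k_0-H(w,w))$ and $P(\lambda^2\dot k_t)$. Replace these maps by their compositions with $\varphi_c$, which depend smoothly on $(c,t)$ in $\cX$. Replace $\Gamma$ by
\[
\Gamma_c(a,b)=\Gamma(a\circ\varphi_c^{-1},b\circ\varphi_c^{-1})\circ\varphi_c.
\]
This operator is given by the same formulas as $\Gamma$, with $\gamma_\lambda$ and $R$ pulled back by $\varphi_c$. By \eqref{NL}, it is composed of pointwise products, of differential operators whose coefficients are smooth in $(c,x)$, and of the inverses of the operators $1-\Delta$ for the pulled-back metric. Hence $c\mapsto\Gamma_c$ is smooth in operator norm.

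Fix a path of $\beta$. For small $c$, the constructions of Lemmas \ref{fixed} and \ref{solve} with the new inputs give $z^c_t$ and $\chi^c_t$. By the implicit function theorem and the smooth dependence of differential equations on parameters, these are smooth $\cX$-valued functions of $c$. All their $c$-derivatives are continuous in $(c,t)$.

On the other hand, composition with $\varphi_c$ carries each fixed point equation and each differential equation to its counterpart for the parameter $c$. As $c\to0$, it converges to the identity uniformly on compact subsets of $\cX$. For small $c$ it therefore keeps all the solutions involved inside the balls where they are unique. It follows that
\[
z^c_t=z_t\circ\varphi_c,\qquad \chi^c_t=\chi_t\circ\varphi_c.
\]
Evaluate at a point $x$. The map $c\mapsto\varphi_c(x)$ is a submersion at $0$. So $z_t$ and $\chi_t$ are smooth near $x$, and all their derivatives are jointly continuous in time and space.
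\end{proof}

We now leave the rotating frame.

\begin{lemma}\label{rotate}
On $[0,\sigma]$ we have
\[
H(y_t,y_t)=\lambda^2k_t,\qquad d(\zeta_ty_t)=i\,t^{-1/2}\zeta_t\,(y_t+t\chi_t)\,dB_t.
\]
\end{lemma}

\begin{proof}
Apply It\^o's formula to the first derivatives of $y$ at a point of $M$. This gives
\[
dH(y,y)=\big(2\re H(y,\chi)+tH(\chi,\chi)\big)dt+2\re\big(iH(y,\chi)\big)d\beta.
\]
By \eqref{complex}, $H(y,\chi)$ is real and the right side equals $\lambda^2\dot k_t\,dt$. The initial value is $\lambda^2k_0$. So the first identity holds almost surely on a countable dense subset of $M$, and hence everywhere by continuity.

By \eqref{zeta} and \eqref{sde},
\begin{align*}
d(\zeta y)&=y\,d\zeta+\zeta\chi\,(dt+i\,d\beta)+i\chi\,d\zeta\,d\beta\\
&=y\,d\zeta+\zeta\chi\,dt+i\sqrt t\,\zeta\chi\,dB-\zeta\chi\,dt.
\end{align*}
The two drifts cancel, which proves the second identity.
\end{proof}

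\subsection{Controllability}

In this subsection $q\geq n(2n+11)$, and $r$ is as in Lemma \ref{room}. The essential point of the next statement is that $\sigma$ is the same for all initial data.

\begin{proposition}\label{step}
Let $s\in[0,T]$ and $\eta>0$, and let $u:M\to\R^q$ be smooth and either free or constant. There is a process $(U_t)_{0\leq t\leq\sigma}$, continuous in $C^\infty$ and adapted to $(B,\zeta)$, with the following properties.
\begin{enumerate}
\item $U_t=u+\int_0^tv\,dB$, where $v$ is predictable and has paths bounded in every $C^k$.
\item $\pi(U_t)=\pi(u)+g_{s+t}-g_s$, and $\sup_M|U_t-u|\leq\eta$.
\item $U_t$ is free for $t>0$, and it is an embedding if $u$ is.
\end{enumerate}
For fixed $\eta$, the processes $U$ and $v$ can be chosen to be jointly measurable in $s$, the free map $u$ and the sample point.
\end{proposition}

\begin{proof}
Take a splitting and a frame from Lemma \ref{room}. If $u$ is constant, take any splitting and a constant frame. For large $\lambda$, put
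\begin{equation}
U_t=u+\lambda^{-1}\zeta_ty_t.
\end{equation}
Since $|t^{-1/2}\zeta_t|=1$, Lemmas \ref{smooth} and \ref{rotate} give 1.

The bundle $F$ is complex, so $\zeta_ty_t$ is again a section of $F$. By \eqref{perp} and Lemma \ref{rotate},
\[
\pi(U_t)=\pi(u)+\lambda^{-2}|\zeta_t|^2H(y_t,y_t)=\pi(u)+tk_t.
\]
Also $|U_t-u|\leq(C+1)/\lambda$, which is at most $\eta$ once $\lambda$ is large enough. This proves 2.

To prove freeness, let $t>0$. Suppose that $dU_t(Y)+\nabla dU_t(S)=0$ at a point $x$, for some $Y\in T_xM$ and $S\in S^2T_xM$. The first and second derivatives of $u$ are orthogonal to the complex subspace $F_x$, and $\zeta_t\neq0$. Hence
\[
\langle dy_t(Y)+\nabla dy_t(S),b\rangle=0\qquad\text{for all }b\in F_x.
\]
By Lemma \ref{fixed} (1), this says that $\alpha(Y)-f(S)=0$ for all $(\alpha,f)\in\cE_x$. So $Y=0$ and $S=0$.

If $u$ is an embedding, we also take $(C+1)/\lambda$ smaller than the radius of a tubular neighbourhood of $u(M)$. Since $U_t-u$ is a normal field, $U_t$ is then an embedding. This proves 3.

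It remains to make the choices measurably. Every pair $(s,u)$ has a neighbourhood on which we can use one splitting, one set of functions $\psi_a$, and $\rho_a$ and $e_a$ that depend continuously on the pair. After shrinking it we can use one value of $\lambda$, because $\|e\|_{C^5(\gamma)}$ is locally bounded above and the tubular radius of an embedding is locally bounded below. Here we treat the open set of embeddings and its complement separately.

On such a neighbourhood $w$, $P$, $\Gamma$ and $k_t$ depend continuously on $(s,u)$. The processes are obtained from them by contractions and Picard iterations, so they are jointly measurable. Evaluations at points generate the Borel $\sigma$-field of $C^\infty$, so this holds with values in $C^\infty$. Finally, the space of pairs is separable and metrisable. Cover it by countably many such neighbourhoods, and use the first one that contains $(s,u)$.
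\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $(B^j,\zeta^j)$, $j\geq1$, be independent copies of $(B,\zeta)$, and let $\sigma_j$ be the corresponding times \eqref{sigma}. These times are positive, independent and identically distributed. So $\tau_j=\sigma_1+\dots+\sigma_j$ tends to infinity almost surely. Put $\tau_0=0$ and
\[
\theta_j(t)=(t-\tau_{j-1})^+\wedge\sigma_j,\qquad \hat B_t=\sum_jB^j_{\theta_j(t)}.
\]
Let $(\mathcal F_t)$ be the filtration generated by the processes $(B^j_{\theta_j(t)},\zeta^j_{\theta_j(t)})$. Since $\theta_j(t)=|\zeta^j_{\theta_j(t)}|^2$, each $\tau_j$ is a stopping time.

Fix $j$, and enlarge the filtration of the $j$-th copy at time zero by all the other copies. In this filtration $\theta_j(t)$ is a bounded stopping time, and the generators of $\mathcal F_t$ are known at that time. By optional sampling, $B^j_{\theta_j(t)}$ is an $(\mathcal F_t)$-martingale with quadratic variation $\theta_j(t)$. These martingales move on disjoint intervals, and $\sum_j\theta_j(t)=t$. So $\hat B$ is an $(\mathcal F_t)$-BM by L\'evy's theorem.

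We define $u_t$ inductively. If $\tau_{j-1}<T$, apply Proposition \ref{step} to the $j$-th copy with
\[
s=\tau_{j-1},\qquad u=u_{\tau_{j-1}},\qquad \eta=2^{-j}\varepsilon.
\]
This is legitimate because $(s,u)$ is independent of that copy and the construction is jointly measurable. Set $u_{\tau_{j-1}+t}=U_t$ and $\hat v_{\tau_{j-1}+t}=v_t$ for $0<t\leq\sigma_j$, stopping at time $T$.

Almost surely only finitely many steps occur. So $u_t$ is continuous in $C^\infty$ on $[0,T]$, the process $\hat v$ has paths bounded in every $C^k$, and $du_t=\hat v_t\,d\hat B_t$. By induction, each $u_t$ is a free embedding with $\pi(u_t)=g_t$ and $|u_t-u_0|\leq\varepsilon$. Each $u_t(x)$ is a bounded local martingale, and hence a martingale.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
1. Let $\tilde u$ be given by Theorem \ref{main} for the path $g_0+t(g-g_0)$, $0\leq t\leq1$. Put $u_t=\tilde u_{1-e^{-t}}$. Then $\pi(u_t)=g-e^{-t}(g-g_0)$ and $u_\infty=\tilde u_1$.

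2. For large $\kappa$, the path $e^{2\kappa t}g_t$ has positive derivative. Let $\tilde u$ be a vertical martingale over it, and put $u_t=e^{-\kappa t}\tilde u_t$.

3. Run the proof of Theorem \ref{main} from the constant map $0$ into $\R^{n(2n+11)}$, as Proposition \ref{step} allows. This gives a martingale $U_t$ with $\pi(U_t)=g_t-g_0$, which is free for $t>0$. Take $u_t=(u_0,U_t)$.
\end{proof}

\subsection{A feedback law in lower codimension}

\begin{proof}[Proof of Theorem \ref{local}]
We may shorten the path so that $\dot g_t>0$ throughout.

We first solve \eqref{vertical} at time zero. The bundle $\cN=(\osc u_0)^\perp$ has positive rank. Let $l=K+\lfloor n/2\rfloor$ and $d=2l\leq n(n+8)$, and identify $(\R^q)^d$ with $\R^q\otimes\C^l=\C^{ql}$. The complex subbundle $\cN\otimes\C^l$ has rank at least $l$, so it contains a frame, with span $F$.

Apply Lemmas \ref{fixed} and \ref{smooth} with $r=ql$ and $s=0$, and put $v=(v^1,\dots,v^d)=\lambda^{-1}y_0$. This is a smooth section of $F$, and
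\[
Q(u_0,v^a)=0,\qquad Q(v,v)=\sum_a\pi(v^a)=\dot g_0.
\]
Moreover, $\cA^\R_v=\re\cA_v$ maps $F$ onto $\cE^\R=T^*M\oplus S^2T^*M$.

Consider the bundle map
\[
M\times(\R^q)^d\to(\cE^\R)^{d+1},\qquad b\mapsto\big(\cA^\R_{u_0}b^1,\dots,\cA^\R_{u_0}b^d,\ \cA^\R_vb\big).
\]
Its first $d$ components are jointly onto, since $u_0$ is free. They vanish on $F$, where the last component is onto. So the map is onto, and it has a smooth right inverse $R'$.

For $z\in W^{m,2}$, consider the following equation for $b\in W^{m,2}$:
\begin{equation}\label{fp2}
b=R'\Big(\big(-\cG^\R(z,v^a+b^a)\big)_{a\leq d},\ \ \tfrac12(0,\dot g_t-\dot g_0)-\tfrac12\cG^\R(b,b)\Big).
\end{equation}
By Lemma \ref{gunther}, the right side is smooth in $(t,z,b)$. At the origin it vanishes together with its derivative in $b$. So the implicit function theorem gives a smooth solution $b(t,z)$ near the origin. By the real forms of \eqref{nash} and Lemma \ref{gunther},
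\[
Q(u_0,b^a)=-Q(z,v^a+b^a),\qquad 2Q(v,b)=\dot g_t-\dot g_0-Q(b,b).
\]
For $u=u_0+z$, put $V^a(t,u)=v^a+b^a(t,z)$. The last two identities say that $Q(u,V^a)=0$ and $\sum_a\pi(V^a)=\dot g_t$.

Equation \eqref{feedback} is now an It\^o equation in a Hilbert space, with coefficients that are Lipschitz near $(0,u_0)$. It has a unique strong solution up to the exit time from a small neighbourhood \cite{DZ14}. By \eqref{itopi}, this solution satisfies $\pi(u_t)=g_t$.

For smoothness, conjugate \eqref{fp2} by $\varphi_c$ as in Lemma \ref{smooth}. This gives coefficients $V^a_c$ for the equation of $z=u-u_0$, which are jointly smooth in $(c,t,z)$. Each of their derivatives is bounded on one fixed neighbourhood of the origin, since \eqref{fp2} is polynomial in $(z,b)$ and its linearisation is uniformly invertible there. Multiply the coefficients by a smooth cutoff in $\|z\|^2_{W^{m,2}}$, and let $z^c$ be the resulting solution from $0$ on a short interval $[0,t_0]$.

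The derivatives of $z^c$ in $c$ solve the variational equations. These are linear, with bounded leading coefficients and with forcing that is polynomial in the lower derivatives. So the standard argument for differentiability in a parameter (cf. \cite[Ch.~9]{DZ14}) shows that $c\mapsto z^c$ is smooth with values in $L^2(\Omega;C([0,t_0];W^{m,2}))$. By Sobolev embedding in $c$, it has a version that is almost surely smooth in $c$.

Choose $\mathcal U$ so small that the cutoff equals $1$ at $z_t\circ\varphi_c$ for $t<\tau$ and all small $c$, and that the local uniqueness in \eqref{fp2} applies there. Pathwise uniqueness gives $z^c_t=z_t\circ\varphi_c$ for $t<\tau$. This holds first for rational $c$, and then for all small $c$ by continuity. As in Lemma \ref{smooth}, it follows that $z_t$ is continuous in $C^\infty$.
\end{proof}

\begin{thebibliography}{MSV26}

\bibitem[CR22]{CR22} A. M. G. Cox and B. A. Robinson. SDEs with no strong solution arising from a problem of stochastic control. arXiv:2205.02519.

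\bibitem[DD16]{DD16} A. Dasgupta and M. Datta. Nash twist and Gaussian noise measure on isometric $C^1$ maps. arXiv:1605.02421.

\bibitem[Dos77]{Dos77} H. Doss. Liens entre \'equations diff\'erentielles stochastiques et ordinaires. \emph{Ann. Inst. H. Poincar\'e Sect. B}, 13:99--125, 1977.

\bibitem[DZ14]{DZ14} G. Da Prato and J. Zabczyk. \emph{Stochastic Equations in Infinite Dimensions}. Cambridge University Press, second edition, 2014.

\bibitem[EM70]{EM70} D. G. Ebin and J. Marsden. Groups of diffeomorphisms and the motion of an incompressible fluid. \emph{Ann. of Math.}, 92:102--163, 1970.

\bibitem[GR70]{GR70} M. Gromov and V. Rokhlin. Embeddings and immersions in Riemannian geometry. \emph{Russian Math. Surveys}, 25(5):1--57, 1970.

\bibitem[Gro86]{Gro86} M. Gromov. \emph{Partial Differential Relations}. Springer, 1986.

\bibitem[G\"un89]{Gun89} M. G\"unther. On the perturbation problem associated to isometric embeddings of Riemannian manifolds. \emph{Ann. Global Anal. Geom.}, 7:69--77, 1989.

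\bibitem[G\"un91]{Gun91} M. G\"unther. Isometric embeddings of Riemannian manifolds. In \emph{Proceedings of the International Congress of Mathematicians (Kyoto, 1990)}, pages 1137--1143, 1991.

\bibitem[HIM22]{HIM22} C.-P. Huang, D. Inauen, and G. Menon. Motion by mean curvature and Dyson Brownian motion. arXiv:2210.11347.

\bibitem[Hua22]{Hua22} C.-P. Huang. A model of invariant control system using mean curvature drift from Brownian motion under submersions. arXiv:2205.06737.

\bibitem[IM23]{IM23} D. Inauen and G. Menon. Stochastic Nash evolution. arXiv:2312.06541.

\bibitem[Kui55]{Kui55} N. H. Kuiper. On $C^1$-isometric imbeddings I, II. \emph{Indag. Math.}, 17:545--556, 683--689, 1955.

\bibitem[LR21]{LR21} M. Larsson and J. Ruf. Relative arbitrage: sharp time horizons and motion by curvature. \emph{Math. Finance}, 31:885--906, 2021.

\bibitem[Men21]{Men21} G. Menon. Information theory and the embedding problem for Riemannian manifolds. In \emph{Geometric Science of Information (GSI 2021)}, pages 605--612. Springer, 2021.

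\bibitem[MenA]{MenA} G. Menon. Gaussian processes, the isometric embedding problem and turbulence. Notes, \url{https://www.dam.brown.edu/people/menon/publications/embed-20.pdf}.

\bibitem[MenB]{MenB} G. Menon. The isometric embedding problem and random matrix theory. Notes, \url{https://www.dam.brown.edu/people/menon/publications/rmt-sgd.pdf}.

\bibitem[MSV26]{MSV26} G. Menon, A. J. Stromme, and A. Vacher. On the implicit regularization of Langevin dynamics with projected noise. arXiv:2602.12257.

\bibitem[Nas54]{Nas54} J. Nash. $C^1$ isometric imbeddings. \emph{Ann. of Math.}, 60:383--396, 1954.

\bibitem[Nas56]{Nas56} J. Nash. The imbedding problem for Riemannian manifolds. \emph{Ann. of Math.}, 63:20--63, 1956.

\bibitem[Pet26]{Pet26} A. Petrunin. Nash's theorem via G\"unther's trick. arXiv:2606.13564.

\bibitem[Spi79]{Spi79} M. Spivak. \emph{A Comprehensive Introduction to Differential Geometry}, volumes III--V. Publish or Perish, second edition, 1979.

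\bibitem[Sus78]{Sus78} H. J. Sussmann. On the gap between deterministic and stochastic ordinary differential equations. \emph{Ann. Probab.}, 6:19--41, 1978.

\end{thebibliography}

\end{document}
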